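\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\osc}{osc}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\sta}{\mathsf{start}}
\newcommand{\ent}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Dual-Decomposition Can Be Exponentially More Expressive than Exact Inference in CRFs with Local Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional random field (CRF) placed on a convolutional network needs an inference layer, and exact inference is usually regarded as the ideal that this layer approximates. We show that the approximation can be exponentially more expressive than the ideal. We study the dual-decomposition layer of Wang et al.\ on binary images of width $N$ and height at most $N$, allowing hidden labels besides the two classes. Feed the layer with one $1\times1$ convolution and four fixed pairwise matrices, and let its labels, iterations and weights be polynomially bounded. It then computes precisely the segmentations that have polynomial-size Boolean circuits. This holds for the max operator and for smoothed-max at any fixed rational temperature $\gamma\ge1/2$. In contrast, exact MAP or marginal inference on the same graph, with arbitrary real potentials of receptive radius at most $N/8$, needs $2^{\Omega(N)}$ labels to solve a parity task on all images. Exact MAP inference needs as many for a coarse test of mirror symmetry. With position-dependent potentials and no bound on weights or iterations, the smoothed layer solves a parity task of this kind at a designated pixel with only three labels. The separations persist on strips of constant height, where exact inference is tractable. Our results concern what the layer can represent, not what training finds.
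\end{abstract}

\section{Introduction}
\label{sec:intro}

Many pixel-labeling systems let a convolutional network (CNN) produce the potentials of a CRF, and train both through an unrolled inference algorithm such as mean-field~\cite{zheng}. Wang, Lokhande, Singh, Kording and Yarkony~\cite{wang} unroll a parallel form of dual-decomposition~\cite{komodakis} instead. They argue that it stays closer to the true maximum-a-posteriori (MAP) problem and can certify optimality. This argument reflects a common view, in which exact inference is the goal and a relaxation is a cost to be kept small.

Much of the theory takes the same view. Kulesza and Pereira~\cite{kulesza} showed that the linear programming (LP) relaxation can fail on data that exact inference separates with the same features. The practical success of relaxations has been explained by their near-tightness after training~\cite{finley,meshi16}. On the other hand, training for the approximate algorithm can compensate for its errors and can help when the model is misspecified~\cite{wainwright,stoyanov,domke}. Two questions remain. Which predictors can a dual-decomposition layer represent? Does it represent any that exact inference cannot, whatever local potentials it is given? We answer the first at the scale of polynomial resources, and the second with an exponential separation. To our knowledge neither was known. The cause of the separation is that exact inference couples two parts of an image through one label per boundary pixel, whereas the relaxation couples them through a vector of label masses.

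The closest earlier results concern computational hardness. Pr\r{u}\v{s}a and Werner~\cite{prusa} reduce any LP to the relaxation of a three-label model. Kasif~\cite{kasif} showed that arc consistency is P-complete. Kalai, Raz and Regev~\cite{krr} used interactive proofs to show that approximate optimization over a fixed polytope is P-complete. We use ideas from all three. Such reductions do not separate the relaxation from exact inference, which is NP-hard itself, and they may build the model by looking at the whole input. Here the graph is the pixel grid and each potential sees only nearby pixels.

We make three contributions.
\begin{enumerate}
\item We prove that exact inference with potentials of radius at most $N/8$ needs $2^{\Omega(N)}$ labels for a parity task, and that exact MAP inference needs as many for a coarse symmetry test (Theorem~\ref{thm:lower}). The potentials may be any real functions of position and local image content.
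\item We characterize the layer of~\cite{wang} on binary images. With a $1\times1$ convolution, four pairwise matrices, and polynomially bounded labels, weights and iterations, it computes exactly the labelings that have polynomial-size circuits (Corollary~\ref{cor:main}). These include both tasks above.
\item We show that three labels give a separation at one output pixel if the potentials may depend on position and weights and iterations are unrestricted (Theorem~\ref{thm:three}). For the LP optimum, three is the least possible number (Theorem~\ref{thm:converse}).
\end{enumerate}
The lower bounds are worst-case over images and do not apply to a CNN that sees the whole image. We do not claim that the relaxation is better on every task, or that gradient descent finds our weights.

\section{Local CRFs and Their Inference Layers}
\label{sec:model}

Let $V$ be an $M\times N$ grid with $4\le M\le N$ and $N$ divisible by $8$, and put $n=MN$. Rows and columns are numbered from $0$. As in~\cite{wang}, edges join pixels at distance (stride) $1$ or $2$ in a row or a column, so there are four edge types. An image is a vector $I\in\{0,1\}^V$. The labels are $0,\dots,L-1$. Labels $0$ and $1$ are the classes, and the others are hidden. A \emph{model} assigns real potentials to each image, and a labeling $x$ has score
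\[
f(x)=\sum_{i\in V}\psi_i(x_i)+\sum_{ij\in E}\phi_{ij}(x_i,x_j).
\]
A model has \emph{radius $\rho$} if each table $\psi_i$ or $\phi_{ij}$ depends only on its position and on the image within $\ell_\infty$-distance $\rho$ of its pixels. A model is \emph{shared} if $\psi_i$ is one affine function of $I_i$, the same for all $i$, and $\phi_{ij}$ is a fixed matrix determined by the edge type. Thus a shared model is a $1\times1$ convolution together with four matrices.

For $\gamma>0$ write $\smax_x g(x)=\gamma\log\sum_x e^{g(x)/\gamma}$. For $\gamma=0$ let $\smax$ be the maximum.

\paragraph{Exact Inference.}
An \emph{exact classifier} consists of a model, a temperature $\gamma\ge0$, a pixel $o$, and disjoint nonempty sets of labels $C_0,C_1$. It outputs $1$ if
\begin{equation}
\label{eq:exact}
\smax_{x:\,x_o\in C_1}f(x)>\smax_{x:\,x_o\in C_0}f(x),
\end{equation}
and $0$ otherwise. For $\gamma>0$ it compares true marginals. For $\gamma=0$ it compares true max-marginals, and we call it a \emph{MAP classifier}. The sets $C_b$ may be $\{b\}$, or may group hidden labels into classes.

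\paragraph{The Dual-Decomposition Layer.}
A \emph{chain} is a maximal path of edges of one type. Each edge lies in one chain. Each pixel $i$ lies in a set $\T(i)$ of four chains, and the longest chains have $N$ pixels. Chain $t$ has its own unary tables, initially $\psi_i^t=\psi_i/4$. Define
\[
f^t(x)=\sum_{i\in t}\psi^t_i(x_i)+\sum_{ij\in t}\phi_{ij}(x_i,x_j),\qquad
\nu^t_i(l)=\smax_{x:\,x_i=l}f^t(x),\qquad
z_i=\sum_{t\in\T(i)}\nu^t_i .
\]
The layer of~\cite{wang} applies the parallel update
\begin{equation}
\label{eq:update}
\psi^t_i\leftarrow\psi^t_i-\frac1N\Big(\nu^t_i-\frac{z_i}{4}\Big)\qquad\text{for all } i\in V,\ t\in\T(i)
\end{equation}
a fixed number $K$ of times and returns the logits $z_i$. Its label probabilities are the softmax of $z_i$ over all $L$ labels. It \emph{decodes} the label that maximizes $z_i$, taking the smallest in case of a tie.

The \emph{local polytope} consists of all families $\tau$ of node and edge distributions in which $\tau_{ij}$ has marginals $\tau_i$ and $\tau_j$. The score of $\tau$ is $\sum_i\langle\psi_i,\tau_i\rangle+\sum_{ij}\langle\phi_{ij},\tau_{ij}\rangle$, and $\LP$ denotes its maximum.

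\section{Lower Bounds for Exact Inference}
\label{sec:lower}

Choose $m$ disjoint pairs of pixels, each with one pixel in the left quarter of the columns and one in the right quarter. Let $X,Y\in\{0,1\}^m$ be the image values at the left and right members. Pairing each pixel of the left quarter with its mirror image gives $m=MN/4$. We consider two tasks.
\begin{itemize}
\item $\PAR$: output $\sum_kX_kY_k \bmod 2$.
\item $\SYM_\delta$, for $0<\delta<1/2$: output $1$ if $X$ and $Y$ differ in at most $\delta m$ places, and $0$ if they agree in at most $\delta m$ places. On other images either answer is accepted.
\end{itemize}
To \emph{solve} a task is to be correct on every image. In this section the unpaired pixels are set to $0$, and probabilities refer to the uniform distribution on $\{0,1\}^m$.

\begin{lemma}
\label{lem:cut}
For an exact classifier of radius at most $N/8$, there are disjoint index sets $\Sigma_0,\Sigma_1$ of total size $r\le2L^{2M}$ and real functions $g_s(X),h_s(Y)$ with the following property. The two numbers
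\[
\smax_{s\in\Sigma_b}\big(g_s(X)+h_s(Y)\big),\qquad b=0,1,
\]
are always different, and the output is the $b$ with the larger one.
\end{lemma}

\begin{proof}
Call columns $N/2-1$ and $N/2$ the cut. No edge jumps over it. Potentials whose pixels all lie in or to the left of the cut do not depend on $Y$. The other potentials lie in or to the right of the cut and do not depend on $X$.

Let $s$ specify a labeling of the cut and a class $b$. If $o$ is in the cut, keep only those $s$ whose label at $o$ is in $C_b$. Consider the labelings that agree with $s$ on the cut and have $x_o\in C_b$. Their left and right parts vary independently, so the $\smax$ of their scores has the form $g_s(X)+h_s(Y)$. Grouping the indices by $b$ gives the two sides of Eq.~\eqref{eq:exact}. Finally, subtract a small positive constant from $g_s$ for every $s\in\Sigma_1$. There are finitely many images, so this removes ties and changes no output.
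\end{proof}

\begin{lemma}
\label{lem:rect}
Given $r$ pairs of real functions $g_s,h_s$, there are an index $s^*$ and sets $A,B\subseteq\{0,1\}^m$, each of probability at least $1/r$, such that $s^*$ maximizes $g_s(X)+h_s(Y)$ for all $(X,Y)\in A\times B$.
\end{lemma}

\begin{proof}
The function
\[
c\longmapsto\mathbb{E}_X\max_s\big(g_s(X)-c_s\big)+\frac1r\sum_sc_s
\]
on $\mathbb{R}^r$ is convex, piecewise affine, and at least $\mathbb{E}_X\frac1r\sum_sg_s(X)$. Hence it has a minimizer $c$. Its one-sided derivative there in the direction that decreases $c_s$ equals
\[
\Pr\big[s\text{ is a maximizer of }g(X)-c\big]-1/r ,
\]
so this probability is at least $1/r$ for \emph{every} $s$. Also, \emph{some} $s^*$ is a maximizer of $h(Y)+c$ with probability at least $1/r$. Let $A$ and $B$ be these two events for $s^*$. On $A\times B$ the index $s^*$ maximizes both vectors, and hence their sum.
\end{proof}

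\begin{theorem}
\label{thm:lower}
Consider exact classifiers of radius at most $N/8$.
\begin{enumerate}
\item[(a)] At any temperature $\gamma\ge0$, solving $\PAR$ requires $L\ge\frac12\,2^{m/(4M)}$.
\item[(b)] At $\gamma=0$, solving $\SYM_\delta$ requires $L\ge\frac12\,e^{\delta^2m/(4M)}$.
\end{enumerate}
For the mirror pairing, $m/(4M)=N/16$ whatever the height $M$.
\end{theorem}

\begin{proof}
(a) Use Lemma~\ref{lem:cut} and form the matrix with entries
\[
\sum_{s\in\Sigma_0}e^{\kappa g_s(X)}e^{\kappa h_s(Y)}-\sum_{s\in\Sigma_1}e^{\kappa g_s(X)}e^{\kappa h_s(Y)} ,
\]
where $\kappa=1/\gamma$ if $\gamma>0$, and $\kappa$ is sufficiently large if $\gamma=0$. Its rank is at most $r$, and its entries are nonzero with signs $(-1)^{\langle X,Y\rangle}$. Forster~\cite{forster} proved that every real matrix with these signs has rank at least $2^{m/2}$. Hence $2L^{2M}\ge2^{m/2}$.

(b) By Lemmas~\ref{lem:cut} and~\ref{lem:rect}, the output is constant on a set $A\times B$ with $\Pr[A]\Pr[B]\ge r^{-2}$. If it is $0$, then $A$ and $B$ are at Hamming distance more than $\delta m$. If it is $1$, the same holds after we complement every string in $B$. Let $d$ be the mean distance of a random string from $A$. The bounded differences inequality~\cite{mcdiarmid} says that a $1$-Lipschitz function on the cube deviates from its mean by at least $u\ge0$ in a given direction with probability at most $e^{-2u^2/m}$. Therefore
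\[
r^{-2}\le\Pr[A]\Pr[B]\le\exp\Big(-\frac{2d^2+2\max\{0,\delta m-d\}^2}{m}\Big)\le e^{-\delta^2m},
\]
and $4L^{4M}\ge e^{\delta^2m}$.
\end{proof}

Rank across a cut is a familiar obstacle for sum-product models~\cite{martens}, and large constant rectangles are a standard tool for communication protocols with an NP oracle~\cite{iw}. Lemma~\ref{lem:rect} supplies such a rectangle with no assumption on the range or precision of the potentials.

\section{Dual-Decomposition for Boolean Circuits}
\label{sec:universal}

We now fix a target labeling $F:\{0,1\}^V\to\{0,1\}^V$ with a circuit of size polynomial in $N$. We turn the circuit into a game of chance and let the labels be the states of that game. Optimal points of the relaxation will describe how often a winning strategy visits each state.

\subsection{Game Formulation of a Circuit}

A \emph{game} is a directed graph whose states are arranged in layers, with arcs only from one layer to the next. The first and last layers consist of one state each, the entry and the exit. Each state except the exit is of one of two kinds. At a \emph{choice state} the player picks one of its successors, of which there is at least one. A \emph{coin state} has two successors, picked by a fair coin. These are called \emph{twins} and have no other predecessor.

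A state other than the exit may be marked as rejecting, or may carry a claim ``$I_u=c$''. On a given image, a state is \emph{bad} if it is rejecting or its claim is false. Let $v(q)$ be the least probability, over all strategies, that a play starting at $q$ meets a bad state. Then $v=1$ at bad states and $v=0$ at the exit. At other choice states $v$ is the minimum over the successors, and at other coin states it is their mean. For $0<\sigma\le1$, the game \emph{$\sigma$-proves} a predicate of $I$ if the value at the entry is $0$ when the predicate holds and at least $\sigma$ when it fails.

We use the following theorem of Goldwasser, Kalai and Rothblum~\cite{gkr}: \emph{every language in $\mathrm P$ has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space.} In this model the verifier may reread its input, but receives each coin and each bit from the prover only once.

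\begin{lemma}
\label{lem:game}
A predicate with a polynomial-size circuit is $\frac12$-proved by a game of polynomial size.
\end{lemma}

\begin{proof}
Take such a verifier for the circuit value problem, and fix the part of its input that describes the circuit. The states are its polynomially many configurations, with a time counter. Coin tosses become coin states, and bits from the prover become choices. When the verifier reads $I_u$, the player announces a value $c$ by moving to a state with the claim ``$I_u=c$'', and the verifier continues with $c$. Rejecting configurations are marked as rejecting. We pad all runs to equal length and send them to the exit. Subdividing all arcs gives each twin a single predecessor.

If the predicate holds, the honest prover with truthful announcements never meets a bad state. Conversely, any strategy defines a prover, who sees the coins and follows the strategy for as long as its announcements are true. Every play without a bad state is then an accepting run. If the predicate fails, such plays have probability at most $1/2$.
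\end{proof}

There is also an elementary game for a circuit of depth $d$ and fan-in two. Push the negations to the inputs and walk down from the output. Choose at OR gates, toss a coin at AND gates, and claim the literal that is reached. This gives $\sigma=2^{-d}$. We keep $\sigma$ as a parameter below. The elementary game then suffices for the max operator. It also suffices for smoothed-max on $\PAR$ and $\SYM_\delta$, which have circuits of logarithmic depth.

\subsection{A Shared Model for the Game}
\label{sec:construction}

Identify the pixel in row $r$ and column $c$ with $rN+c\in\Z_{n+1}$. The only residue that is not a pixel is $n$, and we put $F_n\equiv0$. For $a'\in\Z_{n+1}$ and $b\in\{0,1\}$, let $G_{a',b}$ be a game that $\sigma$-proves ``$F_{a'}(I)=b$''. Pad these games to equal length and join them into one layered graph $Q$, in which all new moves are choices:
\[
\sta\to\ent_b\to\mathsf{pos}_{a',b}\to G_{a',b}\to\out_b .
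\]

A shared model does not know the position of a pixel, so we make the claims relative. In $G_{a',b}$, replace the claim ``$I_u=c$'' by the pair $(u-a',c)$. Give $\mathsf{pos}_{a',b}$ the claim $(n-a',\#)$, where $\#$ is a symbol that no pixel has.

Let $S=Q\times\Z_{n+1}$. A state $(q,a)\in S$ is \emph{bad} if $q$ is rejecting, or if $q$ carries a claim $(d,c)$ and $a+d$ is a pixel whose value is not $c$. The state $(\mathsf{pos}_{a',b},a)$ is bad unless $a'=a$, and when $a'=a$ the claims in $G_{a',b}$ have their original meaning. Define $v$ by the same recursion as before, starting from $v(\out_b,a)=0$. Then
\begin{equation}
\label{eq:value}
v(\ent_b,a)=0\ \text{ if } b=F_a(I),\qquad v(\ent_b,a)\ge\sigma\ \text{ otherwise.}
\end{equation}

The arcs of $S$ are $(q,a)\to(q',a)$ for each arc $q\to q'$ of $Q$, together with $(\out_b,a)\to(\sta,a+1)$. The layers of $S$ thus form a single cycle. Let $H$ be their number. The \emph{branch} $(b,a)$ consists of the states $(q,a)$ in which $q$ is $\ent_b$, $\out_b$, some $\mathsf{pos}_{a',b}$, or a state of some $G_{a',b}$. Arcs enter it only at $(\ent_b,a)$ and leave it only from $(\out_b,a)$. We call it \emph{wrong} if $b\ne F_a(I)$. Let $\pi:S\to S$ exchange twins and fix all other states.

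\paragraph{Labels and Potentials.}
The base labels are the pairs $(q,d)\in Q\times\Z_{n+1}$. At pixel $i$, the label $(q,d)$ \emph{names} the state $(q,i+d)$. The class labels $0$ and $1$ are $(\out_0,0)$ and $(\out_1,0)$. Every other base label is present in $J\ge1$ identical copies, so $L\le J|S|$.

Potentials equal $-\beta$ on forbidden labels and pairs, and $0$ elsewhere. The label $(q,d)$ is forbidden at $i$ if $q$ is rejecting or carries a claim $(-d,c)$ with $c\ne I_i$. Hence a state is bad exactly when its name is forbidden at some pixel. Now let $ij$ be an edge with $j$ to the right of or below $i$, and let its two labels name $s$ and $s'$. The allowed pairs are:
\begin{center}
\begin{tabular}{ll}
stride 1, either direction: & $s'=s$,\\
stride 2, horizontal: & $s\to s'$ is an arc,\\
stride 2, vertical: & $s'=\pi(s)$.
\end{tabular}
\end{center}
These relations are invariant under $(q,a)\mapsto(q,a+1)$, and $j-i$ depends only on the edge type. The unary table depends only on the bit $I_i$. The model is therefore shared.

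\begin{lemma}
\label{lem:honest}
For every image, the local polytope has a point $\tau$ of score $0$ with $\tau_i(F_i(I))=1/H$ at every pixel.
\end{lemma}

\begin{proof}
For each $a$, start a play at $(\sta,a)$, move to $(\ent_{F_a(I)},a)$, and from then on always choose a successor with $v=0$. By Eq.~\eqref{eq:value} no bad state is met. Join these plays into a cycle of $H$ states. Let $\omega$ be the law of the state at a uniformly random time. The law of two consecutive states is a coupling of $\omega$ with itself that is supported on arcs. Twins are reached only through their coin state, so $\omega$ is invariant under $\pi$.

Give every pixel the distribution $\omega$, using the first copy of each name. On the three kinds of edges use the identity coupling, the coupling above, and the coupling given by $\pi$. No mass is forbidden. At pixel $i$ the label $F_i(I)$ names $(\out_{F_i(I)},i)$, which every such cycle visits once.
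\end{proof}

Describing a strategy by its visit frequencies goes back to the LP for Markov decision processes~\cite{manne}. Here the stride-1 edges spread one vector of frequencies over the image. The two stride-2 types then impose flow conservation and fairness of the coins.

\subsection{Fixed-Point Iteration with the Max Operator}

\begin{lemma}
\label{lem:prune}
Let $\gamma=0$, and suppose that $f^t(x)\le0$ for all chains $t$ and all $x$. This remains true after update~\eqref{eq:update}. The new score of $x$ is $0$ if and only if, before the update, $f^t(x)=0$ and $z_i(x_i)=0$ for all $i\in t$.
\end{lemma}

\begin{proof}
If $t$ has $|t|$ pixels, the new score is
\[
\Big(1-\frac{|t|}{N}\Big)f^t(x)+\frac1N\sum_{i\in t}\frac{z_i(x_i)}4+\frac1N\sum_{i\in t}\big(f^t(x)-\nu_i^t(x_i)\big).
\]
Every term is nonpositive. Also, $z_i(x_i)=0$ forces $\nu^t_i(x_i)=0$. Hence all terms vanish exactly under the stated condition.
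\end{proof}

\begin{theorem}
\label{thm:max}
Take the model of Sec.~\ref{sec:construction} with $\beta=J=1$. For $\gamma=0$, every image $I$ and every $K\ge nL$, the layer decodes $F(I)$.
\end{theorem}

\begin{proof}
All scores start nonpositive, so Lemma~\ref{lem:prune} applies throughout and $z_i\le0$. Let $A_i^k$ be the set of labels with $z_i(l)=0$ after $k$ updates. These are the labels that a zero-score labeling uses at $i$ in each of the four chains. By Lemma~\ref{lem:prune}, the sets decrease with $k$.

Call a family of label sets \emph{consistent} if it has no forbidden label and, across every edge and in both directions, each of its labels has an allowed partner in the family. Each label of a consistent family extends, along any chain, to an allowed labeling inside the family. By induction and Lemma~\ref{lem:prune}, all such labelings keep score $0$. The supports of the point in Lemma~\ref{lem:honest} are consistent, so $F_i(I)\in A^k_i$ for all $k$.

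For some $k\le nL$ we have $A_i^{k+1}=A_i^k$ at every pixel. The zero-score labelings after $k+1$ updates contain nothing forbidden and lie inside these sets. So this family is consistent. By the stride-1 edges, all its sets name the same $A\subseteq S$, and $A$ has no bad state. By the stride-2 edges, each state of $A$ has a predecessor and a successor in $A$, and $A$ is closed under $\pi$.

Suppose $(\out_b,i)\in A$. Following predecessors gives $(\ent_b,i)\in A$. From there the player can stay in $A$, because a coin state with one successor in $A$ has both. Hence $v(\ent_b,i)=0$ and $b=F_i(I)$. For $K\ge nL$, the right class therefore has logit $0$, the wrong class has a negative logit, and no label has a positive one. The tie rule selects the right class.
\end{proof}

The connection between averaging of max-marginals and arc consistency is classical~\cite{werner,kolmogorov}, and the pruning above evaluates a circuit much as in~\cite{kasif}. This argument gives no useful margin between the logits. Obtaining one with small weights is the purpose of the next section.

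\section{Universality with the Smoothed-Max Operator}
\label{sec:smooth}

Consider any family of distributions $p^t$ on the labelings of the chains, with node marginals $p^t_i$. Write $f_0^t$ for the initial chain scores, and define the disagreement and the mean score
\[
R=\sum_{i\in V}\max_{t,t'\in\T(i)}\|p_i^t-p_i^{t'}\|_1,\qquad \bar f=\sum_t\mathbb{E}_{p^t}f_0^t .
\]
The smoothed layer maintains the family $p^t\propto\exp(f^t/\gamma)$. The following estimate is proved in Appendix~\ref{sec:app}.

\begin{lemma}
\label{lem:rate}
Let $\gamma>0$, and suppose the entries of each pairwise table differ by at most $B$, where $B>0$. After $K\ge1$ updates,
\[
R\le\frac{64\,NnB}{\gamma\sqrt K},\qquad \bar f\ge\LP-8BR-4\gamma n\log L .
\]
\end{lemma}

For the model of Sec.~\ref{sec:construction}, write $\bar f=-\beta U$. Then $U$ adds up the probabilities of forbidden pairs over all edges, and the probabilities of forbidden labels over all pixels, the latter averaged over the four chains. The next lemma shows that errors are not amplified along the game, however deep it is.

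\begin{lemma}
\label{lem:sound}
There is an absolute constant $c_0\ge1$ such that, in this model, $R\le\varepsilon$ and $U\le\varepsilon$ imply
\[
p_i^t\big(1-F_i(I)\big)\le\frac{c_0n\varepsilon}{\sigma},\qquad p_i^t\big(F_i(I)\big)\ge\frac1H-\frac{c_0n\varepsilon}{\sigma}
\]
for all $i\in V$ and $t\in\T(i)$.
\end{lemma}

\begin{proof}
All implied constants are absolute. Let $\omega_i^t$ be the law of the state named at $i$ under $p^t$, and let $\omega$ be any one of these laws. Any two pixels are joined by a simple path of stride-1 edges. Crossing such an edge changes the law in $\ell_1$ by at most twice the probability of a forbidden pair. Changing chain at a pixel costs at most that pixel's term in $R$. Thus
\begin{equation}
\label{eq:common}
\|\omega_i^t-\omega\|_1\le R+2U\le3\varepsilon\qquad\text{for all } i,t .
\end{equation}
Every bad state is forbidden at some pixel, so the bad states have $\omega$-mass $O(n\varepsilon)$. Any vertical stride-2 edge gives $\|\omega-\omega\circ\pi\|_1=O(\varepsilon)$.

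Fix a horizontal stride-2 edge. For each arc $s\to s'$, let $w(s,s')$ be the probability that the endpoints of the edge name $s$ and $s'$. Let $w^+(s)$ and $w^-(s)$ be the total weights of the arcs leaving and entering $s$. Both $w^+$ and $w^-$ are within $O(\varepsilon)$ of $\omega$ in $\ell_1$.

Take a wrong branch, with first state $s_{\rm in}$, last state $s_{\rm out}$, and set of remaining states $W$. Consider the sum
\[
\Gamma=\sum_{s\to s'}w(s,s')\big(v(s)-v(s')\big)
\]
over the arcs inside it. Since $0\le v\le1$ and $v(s_{\rm out})=0$, Eq.~\eqref{eq:value} gives
\[
\Gamma=v(s_{\rm in})w^+(s_{\rm in})+\sum_{s\in W}v(s)\big(w^+(s)-w^-(s)\big)\ge\sigma\,w^+(s_{\rm in})-O(\varepsilon).
\]
For an upper bound, group the arcs by their source $s$. A bad state contributes at most $w^+(s)$. Any other choice state contributes at most $0$. Any other coin state, with twins $s_0$ and $s_1$, contributes
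\[
\tfrac12\big(w^-(s_0)-w^-(s_1)\big)\big(v(s_1)-v(s_0)\big)\le\tfrac12\,|w^-(s_0)-w^-(s_1)| ,
\]
because twins have no other predecessor. These last terms sum to $O(\varepsilon)$. Hence $\Gamma\le O(n\varepsilon)$, and so $w^+(s_{\rm in})=O(n\varepsilon/\sigma)$. Moreover,
\[
|w^-(s_{\rm out})-w^+(s_{\rm in})|=\Big|\sum_{s\in W}\big(w^+(s)-w^-(s)\big)\Big|=O(\varepsilon).
\]
It follows that $\omega(s_{\rm out})=O(n\varepsilon/\sigma)$.

The weight leaving a layer of $S$ equals the weight entering the next. So the absolute differences between the $\omega$-masses of consecutive layers sum to $O(\varepsilon)$, and every layer has mass at least $1/H-O(\varepsilon)$. One layer consists of $(\out_0,i)$ and $(\out_1,i)$, whose names at pixel $i$ are $0$ and $1$. The wrong one has mass $O(n\varepsilon/\sigma)$. Eq.~\eqref{eq:common} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:smooth}
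Fix $\gamma\ge1/2$. There are integers $J,\beta,K_0$, polynomial in $N$, $|S|$ and $1/\sigma$, for which the model of Sec.~\ref{sec:construction} has the following property. For every image $I$, every pixel $i$ and every $K\ge K_0$, the layer gives the label $F_i(I)$ probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Choose, in this order,
\[
J=4N|S|H^2,\qquad \varepsilon=\frac{\sigma}{c_0nJ},\qquad
\beta=\Big\lceil\frac{8\gamma n\log L}{\varepsilon}\Big\rceil,\qquad
K_0=\Big\lceil\frac{1024\,Nn\beta}{\gamma\varepsilon}\Big\rceil^2 .
\]
By Lemma~\ref{lem:honest}, $\LP=0$. For $K\ge K_0$, Lemma~\ref{lem:rate} with $B=\beta$ gives $R\le\varepsilon/16$ and
\[
U\le8R+\frac{4\gamma n\log L}{\beta}\le\varepsilon .
\]
By Lemma~\ref{lem:sound}, in every chain the right class has marginal at least $1/(2H)$ and the wrong class at most $1/J$. The $J$ copies of a hidden label have equal marginals by symmetry, so each of these is also at most $1/J$. For $l\ne F_i(I)$ we obtain
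\[
e^{z_i(l)-z_i(F_i(I))}=\prod_{t\in\T(i)}\Big(\frac{p_i^t(l)}{p_i^t(F_i(I))}\Big)^{\gamma}\le\Big(\frac{2H}{J}\Big)^{4\gamma}\le\frac{4H^2}{J^2}.
\]
The sum over the at most $J|S|$ such labels is at most $1/N$.
\end{proof}

\begin{corollary}
\label{cor:main}
Fix a rational $\gamma\ge1/2$. For a family of labelings $F:\{0,1\}^V\to\{0,1\}^V$ indexed by the width $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ has Boolean circuits of polynomial size.
\item[(ii)] The max layer decodes $F$ on all images, for some shared models with potentials in $\{0,-1\}$ and with polynomially many labels and iterations.
\item[(iii)] The smoothed layer gives $F_i(I)$ probability at least $1-1/N$ for all $I$ and $i$, for some shared models with polynomially bounded integer potentials and with polynomially many labels and iterations.
\end{enumerate}
In particular, for the mirror pairing, both layers solve $\PAR$ and $\SYM_\delta$ with $N^{O(1)}$ labels. At radius at most $N/8$, exact classifiers for $\PAR$ need $2^{\Omega(N)}$ labels, as do MAP classifiers for $\SYM_\delta$ with $\delta$ fixed.
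\end{corollary}

\begin{proof}
Lemma~\ref{lem:game} and Theorems~\ref{thm:max} and~\ref{thm:smooth} show that (i) implies (ii) and (iii).

For the converses, hard-wire the model into a circuit and compute the vectors $\nu_i^t$ by dynamic programming. As a function of the tables $\psi^t_i$ in the maximum norm, each $\nu_i^t$ is $N$-Lipschitz, so one update is $3$-Lipschitz. All numbers therefore have magnitude at most $2^{N^{O(1)}}$. In case (ii) their denominators divide $4(4N)^K$, and exact arithmetic takes polynomial time. In case (iii) the right logit exceeds every other by at least $\log(N-1)>1$. Errors grow by a factor of at most $3$ per update, so polynomially many bits of precision suffice.

For the last claim, let $F$ put the answer at every pixel, using a majority vote for $\SYM_\delta$, and apply Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Relation to Optimality Certificates.}
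Suppose the layer solves one of the two tasks at some pixel, and its decoded labeling is the unique MAP labeling on every image. Then the same model is also a correct MAP classifier, and Theorem~\ref{thm:lower} applies if its radius is at most $N/8$. For the max layer, this is the case whenever the chains always end with unique maximizers that agree. Requiring that certificate can therefore cost exponentially many labels.

\section{Separation with Three Labels}
\label{sec:three}

The construction above stores many bits in many label masses. We now store many bits in a single mass. The addition and crossing gadgets follow the ideas of~\cite{prusa}, and the encoding of a stack by a real number follows Siegelmann and Sontag~\cite{ss}.

\begin{theorem}
\label{thm:three}
There is a constant $C$ with the following property. Whenever $M\le N$ are multiples of $8C$, there are a pairing with $m=MN/(4C^2)$, a pixel $o$, and a position-dependent model of radius $0$ with three labels such that:
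\begin{enumerate}
\item[(a)] On every image, every optimal point of the local polytope gives mass $1/2$ at $o$ to the label $\PAR(I)$, and mass $1/4$ to each other label.
\item[(b)] For any $\gamma>0$, after the potentials are multiplied by a sufficiently large number, the layer decodes $\PAR(I)$ at $o$ for all images and all sufficiently large $K$.
\end{enumerate}
An exact classifier of radius at most $N/8$ needs at least $\frac12\,2^{N/(16C^2)}$ labels for this task.
\end{theorem}

\begin{proof}
\emph{A program on tiles.} Divide the grid into $C\times C$ tiles. Each tile in the outer quarters reads one of its pixels, and tiles in mirror positions are paired. Write $[y]_+=\max\{0,y\}$. Along each row of tiles, pass a number $s\in[0,1]$ from left to right, starting with $0$. A left tile pushes its bit $X$ by $s\leftarrow(s+2X)/3$. Middle tiles copy $s$. A right tile pops a bit by
\[
X\leftarrow[3s-1]_+-[3s-2]_+,\qquad s\leftarrow3s-2X .
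\]
This is correct because $s\le1/3$ if the top bit is $0$, and $s\ge2/3$ if it is $1$. The tile reads $Y$, forms $XY=[X+Y-1]_+$, and adds it to a running parity using $a\oplus b=a+b-2[a+b-1]_+$. The last column of tiles combines the parities of the rows.

Each tile executes a bounded number of instructions and exchanges a bounded number of values with its neighbors. All values lie in $[0,2]$. List the instructions in execution order as
\[
c_ky_k=[\ell_k]_+,\qquad k=1,\dots,T,
\]
where $c_k\in\{1,3\}$ and $y_T=\PAR(I)$. Each $\ell_k$ is an affine form in boundedly many inputs and earlier values, with bounded integer coefficients.

\emph{A linear system.} Replace each instruction by $c_ky_k=\ell_k+\xi_k$ with $y_k,\xi_k\ge0$. This says that $c_ky_k\ge[\ell_k]_+$. By induction on $k$, the true execution is the lexicographically least feasible vector $(y_1,\dots,y_T)$.

Scale all values by a small constant $u$ that is a power of $1/2$. In each tile, obtain $u$ from an equation $h+h=1$ by repeated halving. Represent an input bit by $x+\bar x=u$, with $x=0$ if the bit is $0$ and $\bar x=0$ if it is $1$. Move negative terms to the other side and introduce partial sums. All equations except $h+h=1$ then take the form $x+y=z$ in nonnegative variables, with repetitions allowed. In the last tile, obtain by doubling two variables
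\[
\eta_0=(2-y_T)/4,\qquad \eta_1=(1+y_T)/4 ,
\]
where $y_T$ is the unscaled result. If $u$ is small enough, every variable is at most $1/2$ in the true execution.

\emph{Layout.} Give each equation a gadget pixel in its tile. Add a gadget pixel $o$ for the pair $(\eta_0,\eta_1)$. Draw each variable as a connected wire of stride-1 edges, with one end at a gadget pixel for each of its occurrences. Distinct wires share no edge, and outside gadget pixels they meet only by crossing two at a time. For example, give each variable its own row and each occurrence its own column, and reserve further rows and columns for variables shared with adjacent tiles. A tile holds boundedly many objects, so a constant $C$ suffices.

At each pixel, a wire uses a set of labels called its \emph{port}.
\begin{itemize}
\item At an ordinary pixel the port is $\{0\}$. At a crossing the two ports are $\{0\}$ and $\{1\}$.
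\item At a gadget $x+y=z$ the three ports are $\{0\}$, $\{1\}$ and $\{0,1\}$. The input gadget $x+\bar x=u$ is the pixel $i$ that the tile reads, and there we also forbid the label $I_i$.
\item At $h+h=1$ the ports are $\{0\}$ and $\{1\}$, and label $2$ is forbidden.
\item At $o$ the port of $\eta_b$ is $\{b\}$.
\end{itemize}
On a wire edge, forbid the pairs in which exactly one of the two labels lies in its port. An edge distribution that avoids these pairs exists if and only if the two ports have equal mass. Other edges have no forbidden pairs. Consequently, every point of the local polytope with no forbidden mass gives a nonnegative solution of the system. Conversely, every solution with all variables at most $1/2$ extends to such a point. In particular the true execution does.

\emph{Potentials.} Let $U(\tau)$ be the forbidden mass, and let $\hat y_k(\tau)$ be the mass of one port on the wire of $y_k$. Take the potentials for which the score is
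\[
-\Lambda^TU(\tau)-\sum_{k=1}^T\Lambda^{T-k}\,\hat y_k(\tau).
\]
They have radius $0$. There are finitely many images and vertices. So for large $\Lambda$, every optimal vertex minimizes $(U,\hat y_1,\dots,\hat y_T)$ lexicographically. Such a vertex has $U=0$ and carries the true values of the $y_k$. Its marginal at $o$ is $(\eta_0,\eta_1,1/4)$ with $y_T=\PAR(I)$. Taking convex combinations proves (a).

Now multiply the potentials by $\beta$ and let $K\to\infty$. By Lemma~\ref{lem:rate}, every limit point of the chain marginals lies in the local polytope. Its score under the unmultiplied potentials is within $4\gamma n\log3/\beta$ of the optimum. By compactness, for large $\beta$ its marginal at $o$ is within $1/16$ of that in (a), in every coordinate. For large $K$, the label $\PAR(I)$ therefore has strictly the largest marginal in all four chains through $o$. This proves (b). The last claim is Theorem~\ref{thm:lower}(a).
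\end{proof}

The theorem allows $M=8C$. On such a strip, exact inference by dynamic programming takes time linear in $N$ and polynomial in $L$. The separation is thus not caused by any computational difficulty of exact inference.

We finish with limits on the separation. Say that the relaxation solves a binary task $F$ at $o$ \emph{with slack $\Delta\ge0$} if, on every image, every point of score at least $\LP-\Delta$ has $\tau_o(F(I))>\tau_o(1-F(I))$.

\begin{theorem}
\label{thm:converse}
Suppose the relaxation of a model with $L$ labels solves $F$ at $o$ with slack $\Delta$. Then a MAP classifier of the same radius solves $F$ with
\begin{enumerate}
\item[(a)] three labels, if $L=2$;
\item[(b)] at most $(2+9nLB/\Delta)^L$ labels, if $\Delta>0$ and all potentials have absolute value at most $B$, where $B>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
As new labels, take the distributions on the old labels whose entries are multiples of $1/d$. The unary potential of a new label is the expected old potential. The pairwise potential of two new labels is the largest expected old potential over their couplings. This preserves the radius. A MAP labeling is then a best point of the local polytope among those whose node marginals are multiples of $1/d$. Let $C_b$ consist of the distributions that give more mass to $b$ than to $1-b$. It suffices to show that some such point has score at least $\LP-\Delta$.

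For (a), take $d=2$. All vertices of the two-label local polytope are half-integral~\cite{padberg}.

For (b), take $d=\lceil9nLB/\Delta\rceil$. Round each node marginal of an optimal point, moving it by at most $L/d$ in $\ell_1$. The rounding can be realized by a random relabeling that changes the label with probability at most $L/(2d)$. Applying the relabelings at both ends changes each edge distribution by at most $2L/d$ in $\ell_1$. There are at most $4n$ edges, so the score falls by at most $9nLB/d\le\Delta$.
\end{proof}

Together with Theorem~\ref{thm:lower}, part (a) shows that two labels cannot replace three in Theorem~\ref{thm:three}(a) when $N$ is large. Part (b) shows that solving this task with a constant number of labels and radius at most $N/8$ forces $B/\Delta\ge2^{\Omega(N)}$. If instead $B/\Delta$ is polynomial, it forces $L=\Omega(N/\log N)$. So the relaxation must use either many labels, as in Sec.~\ref{sec:smooth}, or high precision, as in this section.

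\section{Conclusion}

With hidden labels and polynomial resources, the dual-decomposition layer computes every polynomial-size Boolean circuit on the image, even when the network beneath it is one $1\times1$ convolution. Exact inference with local potentials does not, and can need exponentially many labels where the relaxation needs three. Closeness to exact inference is therefore not by itself a measure of what an end-to-end inference layer can do. We leave open whether a separation holds on average over a natural distribution of images, and whether gradient training ever makes use of fractional solutions in this way.

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{domke} J. Domke. Learning graphical model parameters with approximate marginal inference. \emph{IEEE TPAMI}, 35(10), 2013.

\bibitem{finley} T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. In \emph{Proc. of ICML}, 2008.

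\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

\bibitem{gkr} S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. \emph{Journal of the ACM}, 62(4), 2015.

\bibitem{iw} R. Impagliazzo and R. Williams. Communication complexity with synchronized clocks. In \emph{Proc. of CCC}, 2010.

\bibitem{krr} Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In \emph{Proc. of ITCS}, 2016.

\bibitem{kasif} S. Kasif. On the parallel complexity of discrete relaxation in constraint satisfaction networks. \emph{Artificial Intelligence}, 45(3), 1990.

\bibitem{kolmogorov} V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. \emph{IEEE TPAMI}, 28(10), 2006.

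\bibitem{komodakis} N. Komodakis, N. Paragios, and G. Tziritas. MRF optimization via dual decomposition: Message-passing revisited. In \emph{Proc. of ICCV}, 2007.

\bibitem{kulesza} A. Kulesza and F. Pereira. Structured learning with approximate inference. In \emph{Proc. of NIPS}, 2007.

\bibitem{manne} A. S. Manne. Linear programming and sequential decisions. \emph{Management Science}, 6(3), 1960.

\bibitem{martens} J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{meshi12} O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In \emph{Proc. of NIPS}, 2012.

\bibitem{meshi16} O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In \emph{Proc. of ICML}, 2016.

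\bibitem{padberg} M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. \emph{Mathematical Programming}, 45, 1989.

\bibitem{prusa} D. Pr\r{u}\v{s}a and T. Werner. Universality of the local marginal polytope. \emph{IEEE TPAMI}, 37(4), 2015.

\bibitem{ss} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50(1), 1995.

\bibitem{stoyanov} V. Stoyanov, A. Ropson, and J. Eisner. Empirical risk minimization of graphical model parameters given approximate inference, decoding, and model structure. In \emph{Proc. of AISTATS}, 2011.

\bibitem{wainwright} M. J. Wainwright. Estimating the ``wrong'' graphical model: Benefits in the computation-limited setting. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{wang} S. Wang, V. Lokhande, M. Singh, K. Kording, and J. Yarkony. End-to-end training of CNN-CRF via differentiable dual-decomposition. arXiv:1912.02937, 2019.

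\bibitem{werner} T. Werner. A linear programming approach to max-sum problem: A review. \emph{IEEE TPAMI}, 29(7), 2007.

\bibitem{zheng} S. Zheng, S. Jayasumana, B. Romera-Paredes, V. Vineet, Z. Su, D. Du, C. Huang, and P. H. S. Torr. Conditional random fields as recurrent neural networks. In \emph{Proc. of ICCV}, 2015.

\end{thebibliography}

\appendix

\section{Convergence Rate of the Smoothed Fixed-Point Iteration}
\label{sec:app}

We prove Lemma~\ref{lem:rate}. The proof makes the Jensen argument of~\cite{wang} quantitative and then follows the usual analysis of smoothed coordinate minimization~\cite{meshi12}.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Put $\lambda_i^t=\psi_i^t-\psi_i/4$. The update preserves $\sum_{t\in\T(i)}\lambda^t_i=0$. Let $D^t=\smax_xf^t(x)$ and $D=\sum_tD^t$. The function $D$ is convex in $\lambda$, and its gradient with respect to $\lambda_i^t$ is $p_i^t$. Subscripts $k$ refer to values after $k$ updates. Write $\osc$ for the largest entry of a vector minus its smallest, and $r_i$ for the term of pixel $i$ in $R$.

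\emph{Bounded multipliers.} Write $\nu_i^t=\psi_i^t+h_i^t$. The label at $i$ enters at most two pairwise terms of a chain, so $\osc h_i^t\le2B$. Let $\bar h_i$ be the mean of $h^t_i$ over $\T(i)$. The update reads
\[
\lambda_i^t\leftarrow\Big(1-\frac1N\Big)\lambda_i^t+\frac1N\big(\bar h_i-h_i^t\big),
\]
so $\osc\lambda_i^t\le4B$ at all times.

Suppose vectors $u_i^t$ sum to zero over $\T(i)$ and have oscillation at most $c$. Subtracting one of the four marginals at each pixel gives
\begin{equation}
\label{eq:pairing}
\Big|\sum_{i,t}\langle u_i^t,p_i^t\rangle\Big|\le\sum_i4\cdot\frac c2\,r_i=2cR .
\end{equation}

\emph{Decrease in one update.} For chain $t$, the parallel update is a convex combination of points. Each of the $|t|$ points obtained by adding $z_i/4-\nu_i^t$ at a single pixel has weight $1/N$, and the current point has the remaining weight. The move at pixel $i$ changes $D^t$ into $\smax_l z_i(l)/4$. Since $\nu_i^t=D^t+\gamma\log p_i^t$, convexity gives
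\[
D_{k+1}-D_k\le\frac{4\gamma}N\sum_i\log\sum_l\prod_{t\in\T(i)}p_i^t(l)^{1/4}.
\]
Let $p,q$ be two of the four marginals with $\|p-q\|_1=r_i$. By Cauchy--Schwarz, the sum over $l$ is at most $(\sum_l\sqrt{p(l)q(l)})^{1/2}$. Applying Cauchy--Schwarz to $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ gives $(\sum_l\sqrt{p(l)q(l)})^2\le1-r_i^2/4$. Hence
\begin{equation}
\label{eq:decrease}
D_k-D_{k+1}\ge\frac{\gamma}{4N}\sum_ir_i^2\ge\frac{\gamma R_k^2}{4Nn}.
\end{equation}

\emph{The rate.} For $k'>k$, convexity and Eq.~\eqref{eq:pairing} with $c=8B$ give $D_k-D_{k'}\le16BR_k$. So $\zeta_k=D_k-\lim_{k'}D_{k'}$ satisfies $0\le\zeta_k\le16BR_k$. With $A=1024\,NnB^2/\gamma$, Eq.~\eqref{eq:decrease} yields $\zeta_k-\zeta_{k+1}\ge\zeta_k^2/A$. As long as $\zeta_{k+1}>0$, this implies $1/\zeta_{k+1}\ge1/\zeta_k+1/A$. Therefore $\zeta_K\le A/K$. Using Eq.~\eqref{eq:decrease} again,
\[
R_K^2\le\frac{4Nn}{\gamma}\,\zeta_K\le\frac{(64\,NnB)^2}{\gamma^2K}.
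\]

\emph{The mean score.} On each chain, a point of the local polytope extends to a distribution on labelings. The multipliers cancel in the sum of the expected chain scores, so $D\ge\LP$. On the other hand,
\[
D=\bar f+\sum_{i,t}\langle\lambda_i^t,p_i^t\rangle+\gamma\sum_t\mathrm{Ent}(p^t),
\]
where $\mathrm{Ent}$ is the Shannon entropy. The middle term is at most $8BR$ by Eq.~\eqref{eq:pairing}, and the entropies sum to at most $4n\log L$. This gives the second inequality.
\end{proof}

\end{document}
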